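# An adaptive multiclass nearest neighbor classifier with exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification with $M$ classes under Hölder smoothness, a margin condition, and the minimal mass and tail assumptions on the features. In this setting Puchkin and Spokoiny obtained the minimax rate with $n$ replaced by $n/(M^3\log^2n)$. We construct a nearest neighbor procedure without tuning parameters that removes both factors, allows $M=\infty$, and covers every tail exponent. In the subcritical range of the margin exponent, which contains all unbounded designs, it also adapts to smoothness of any order and has optimal deviations at all confidence levels simultaneously. We prove matching lower bounds.

*Mathematics Subject Classification:* 62H30, 62G08.
*Keywords:* multiclass classification, nearest neighbors, adaptive procedures, minimax rates.

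## Introduction

Let $S_n=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent copies of a pair $(X,Y)$, where $X\in\mathbb R^d$ has law $\mu$ and $Y$ takes one of $M$ values, $2\le M\le\infty$. Put $\eta_m(x)=\mathbb P(Y=m\mid X=x)$ and fix a Bayes rule $f^*(x)\in\arg\max_m\eta_m(x)$. A classifier $f$ is judged by its excess risk
$$\mathcal E(f)=\mathbb P(Y\ne f(X))-\mathbb P(Y\neq f^*(X))=\int\big(\eta_{f^*(x)}(x)-\eta_{f(x)}(x)\big)\,d\mu(x).$$
The attainable accuracy depends on a smoothness exponent $\alpha$, a margin exponent $\beta$ and a tail exponent $p$, all defined in Section 1.

For two classes and a density bounded away from zero, the minimax rate was found in [2]. Nearest neighbor rules attain it when $\alpha\le1$ [4]. In that setting, adaptation can be achieved by aggregation or validation [9, 10]. For vanishing densities, Gadat, Klein and Marteau [6] introduced the minimal mass and tail assumptions and showed that the number of neighbors should vary with the test point. Their rule uses the density and treats Lipschitz functions.

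Puchkin and Spokoiny [12] proposed multiclass spatial stagewise aggregation (MSSA) of nearest neighbor estimates. For $\alpha\le1$ and $p>\alpha/(2\alpha+d)$, their main theorem gives
$$\mathbb E\,\mathcal E(\hat f_{\rm MSSA})\lesssim\Big(\frac{M^3\log^2n}{n}\Big)^{\frac{\alpha(1+\beta)}{\alpha\beta/p+2\alpha+d}},\tag{0.1}$$
with one logarithm fewer if the density is bounded away from zero.

Later work improved parts of this picture. The binary rule of [3] adapts pointwise, at a logarithmic cost. Reeve, Cannings and Samworth [13] adapt to $\alpha\le1$, $\beta$, $p$ and the confidence level for two classes. They use a more general design condition and also lose logarithmic factors. Zhao and Lai [16] avoid logarithms for two classes and known second-order smoothness, under an additional design condition. The multiclass bounds of [8] concern a fixed number of neighbors and contain $\log M$. Optimal deviations were obtained in [7] for binary empirical risk minimizers over a known class.

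The contributions of this paper are as follows.

- We remove $M^3\log^2n$ from (0.1) in the whole range of that bound, using a procedure that knows none of the parameters.
- We remove the restriction on $p$. The rate changes at $p=\alpha/(2\alpha+d)$, where a logarithm is unavoidable.
- In the subcritical range we allow every $\alpha>0$, with no additional assumption on the density.
- In the same range we determine the optimal dependence on the confidence level and attain it with the same classifier.

Section 1 states the assumptions, Section 2 describes the procedure, and Section 3 presents the results. The main theorem is proved in Appendix A, using the lemmas of Appendix B. The lower bound is proved in Appendix C.

## 1. Preliminaries and notations

Balls $B(x,r)$ are closed and Euclidean. We suppose that $\mu$ has a Lebesgue density $q$, set to zero outside $\mathcal X=\operatorname{supp}\mu$. Let $\Delta(x)$ be the difference between the two largest of the numbers $\eta_m(x)$.

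**(A1)** For every $m$ and $z\in\mathcal X$ there is a polynomial $T_{m,z}$ of degree less than $\alpha$ such that $|\eta_m(x)-T_{m,z}(x)|\le L\|x-z\|^\alpha$ for all $x\in\mathcal X$.

**(A2)** $\mu\{\Delta\le t\}\le Bt^\beta$ for all $t>0$.

**(A3)** $\mu(B(x,r))\ge\varkappa q(x)r^d$ for all $x\in\mathcal X$ and $0<r\le r_0$, where $r_0\le1$.

**(A4)** $\mu\{q\le t\}\le C_0t^p$ for all $t>0$. For $p=\infty$ this means that $q\ge p_0>0$ on $\mathcal X$.

Here $\alpha>0$, $\beta\ge0$ and $0<p\le\infty$. For $\alpha\le1$ these are assumptions (A3)–(A6) of [12], up to the values of the constants. Note that (A3) implies $q\le1/(\varkappa r_0^d)$.

The positive constants $c,C$, the symbols $\lesssim$ and $\asymp$, and the phrase "$n$ large" depend only on $d$ and the parameters in (A1)–(A4). They never depend on $M$ or on the confidence level.

Write $\mathsf m(f)=\mu\{f\ne f^*\}$. Splitting according to whether $\Delta\le t$ gives
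$$\mathsf m(f)\le Bt^\beta+\mathcal E(f)/t,\qquad t>0.\tag{1.1}$$
Define
$$s=\frac{\alpha}{2\alpha+d},\qquad\psi_n=n^{-\frac{\alpha}{\alpha\beta/p+2\alpha+d}},\qquad
\rho_n=\begin{cases}\psi_n^{1+\beta},&p>s,\\ n^{-p}\log n,&p=s,\\ n^{-p},&p<s.\end{cases}$$
Then $n\psi_n^{\beta/p+1/s}=1$, and $\psi_n^{1+\beta}\le\rho_n$ for $n\geq3$.

Let $d_p=\infty$ for $p\le1$, and $d_p=d/(1-1/p)$ for $p>1$. We call the parameters *subcritical* if $\alpha\beta<d_p$. The number $d_p$ acts as a dimension, as the following De Giorgi-type iteration shows.

**Proposition 1.1.** *Assume (A3) and (A4) with $p>1$. Then $\mu(B(x,r))\ge cr^{d_p}$ for all $x\in\mathcal X$ and $r\le r_0$.*

*Proof.* The case $p=\infty$ is immediate. Otherwise put $B_i=B(x,r/2+2^{-i-1}r)$ and $y_i=\mu(B_i)/r^{d_p}$ for $i\geq0$. By (A3), $q\le C2^{id}\mu(B_i)/r^d$ on $B_{i+1}$. Since $(d_p-d)p=d_p$, assumption (A4) gives $y_{i+1}\le C_12^{idp}y_i^p$.

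If $C_1y_0^{p-1}\le2^{-d_p}$, induction yields $y_i\le2^{-id_p}y_0$. Then $\mu(B(x,r/2))=0$, which contradicts $x\in\mathcal X$. Hence $y_0\ge c$. ∎

In particular, $p>1$ forces $\mathcal X$ to be bounded. Unbounded designs are therefore always subcritical.

## 2. The algorithm

Split the sample into three parts $S^1,S^2,S^3$ of size $\bar n=\lfloor n/3\rfloor$. All estimates are built from $S^1$. Ties are broken by index.

**Anchored estimates.** Signed weights are a standard way to exploit higher smoothness [2, 14]. The difficulty under (A3) is that the neighbors of $x$ may form a nearly degenerate design. We therefore allow the rule to use the neighbors of another sample point, called the anchor.

Fix $a>0$ and let $\Phi(x)$ be the vector of monomials of degree at most $\ell=\lceil a\rceil-1$. For $1\le j,k\le\bar n$, let $I_{jk}$ index the $k$ nearest neighbors of $X_j$, including $X_j$ itself. Let $h$ be their largest distance from $X_j$. If $\Gamma=\sum_{i\in I_{jk}}\Phi(X_i)\Phi(X_i)^\top$ is invertible, put
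$$w_i=\Phi(x)^\top\Gamma^{-1}\Phi(X_i)\quad(i\in I_{jk}),\qquad \sigma^2=\sum_iw_i^2=\max_{P\neq0}\frac{P(x)^2}{\sum_{i\in I_{jk}}P(X_i)^2}.\tag{2.1}$$
The maximum is over polynomials of degree at most $\ell$. These least squares weights satisfy $\sum_iw_iP(X_i)=P(x)$ for all such $P$, so $1\le\sum_i|w_i|\le\sqrt k\,\sigma$.

Choose the pair $(j,k)$ that minimizes
$$\|x-X_j\|^a+\sqrt k\,\sigma h^a+\sigma,\tag{2.2}$$
and call the minimum $U(x)$. This choice does not use the labels. Selecting weights by minimizing an error bound is a known idea; see, for example, [1]. With the selected weights, set
$$\hat\eta_m(x)=\sum_iw_i\mathbb 1(Y_i=m),\qquad f_a(x)=\arg\max_m\hat\eta_m(x).$$
If no $\Gamma$ is invertible, set $U=\infty$ and $\hat\eta_m=\mathbb 1(m=1)$.

**Ordinary estimates.** Let $g_k(x)$ be the most frequent label among the $k$ nearest neighbors of $x$. Let $\hat\Delta_k(x)$ be the gap between the two largest relative label frequencies among them, and put
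$$\pi_k(x)=k^{-1/2}\exp\big(-\sqrt k\,\hat\Delta_k(x)\big).$$

**Algorithm 2.1** (validated anchored nearest neighbors, VANN).

1. Put $J=\lceil\log\bar n\rceil$. Among the rules $f_a$ with $a\in\{i/J:1\le i\le J^2\}$, let $\tilde f$ make the fewest errors on $S^2$.
2. Let $V(g)$ count the errors of a rule $g$ on $S^3$. For the powers of two $k\in[\log^2\bar n,\bar n]$, compute
$$W(g_k)=V(g_k)+\sqrt k+\sum_{X_i\in S^3}\pi_k(X_i).$$
Also put $W(\tilde f)=V(\tilde f)+\log^2\bar n$.
3. Return the candidate $\hat f$ with the smallest value of $W$.

For fixed $d$, a direct implementation takes $n^3$ operations for training and $n^2$ per prediction, up to logarithmic factors. This is slower than MSSA.

## 3. Theoretical properties of the VANN procedure

### 3.1. Main result

**Theorem 3.1.** *Assume (A1)–(A4), let $2\le M\le\infty$, and let $n$ be large.*

*(a) If $\alpha\beta<d_p$, then $\mathbb E\,\mathcal E(\hat f)\lesssim\rho_n$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
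$$\mathcal E(\hat f)\lesssim\rho_n+\Big(\frac{\log(1/\delta)}n\Big)^{\frac{1+\beta}{2+\beta}}.\tag{3.1}$$
*If $\alpha\beta\geq d_p$, then (3.1) holds with $\log(1/\delta)+\log\log n$ in place of $\log(1/\delta)$.*

*(b) If $\alpha\le1$, then $\mathbb E\,\mathcal E(\hat f)\lesssim\rho_n$ for all $\beta$ and $p$. If in addition $\alpha\beta>d_p$, then $\mathbb E\,\mathcal E(\hat f)\lesssim e^{-c\log^2n}$.*

Neither term of (3.1) can be improved, even by a classifier that knows $\delta$ and all the parameters.

**Theorem 3.2.** *Let $\alpha\beta\le d_p$ and $L>0$. There are values of the remaining constants in (A2)–(A4), and $c>0$, with the following property. For all $M\ge2$, $n\geq3$, $\delta\in[e^{-n},1/8]$ and every classifier $\check f$ based on $S_n$, some distribution satisfying (A1)–(A4) has*
$$\mathbb P\Big(\mathcal E(\check f)\ge c\rho_n+c\big(n^{-1}\log(1/\delta)\big)^{\frac{1+\beta}{2+\beta}}\Big)>\delta.$$
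*In particular, the minimax expected excess risk is at least $c\rho_n/8$.*

Thus, for $\alpha\le1$, one classifier attains the minimax rate up to a constant whenever $\alpha\beta\le d_p$. For the remaining values of $\beta$ it converges faster than every power of $n$.

For $\alpha>1$, two cases are not settled. If $\alpha\beta=d_p$, our bounds on the expected risk differ by a power of $\log\log n$. If $\alpha\beta>d_p$, we do not claim optimality.

### 3.2. Comparison with earlier nearest neighbor rules

Part (b) gives (0.1) with $M^3\log^2n$ replaced by $1$. Already for $M=2$, it removes the logarithmic loss of [13] under the present assumptions.

The high-probability statement of [12] uses thresholds tuned to $\delta$. It bounds both $\mathcal E$ and $\mathsf m$ by a multiple of
$$\delta+\Big(\frac{M^3\log(12KM/\delta)}n\Big)^{\frac{\alpha\beta}{\alpha\beta/p+2\alpha+d}},\qquad K\asymp\log n.$$
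In the subcritical range with $p>s$, the bound (3.1) on $\mathcal E$ is smaller by a power of $n$ for fixed $\delta$. Together with (1.1), it also gives
$$\mathsf m(\hat f)\lesssim\psi_n^\beta+\big(n^{-1}\log(1/\delta)\big)^{\beta/(2+\beta)}.$$

The three regimes of $\rho_n$ appear for known $\alpha=2$ in the related binary model of [16], where the logarithm at $p=s$ has no matching lower bound. The second term of (3.1) is the one identified in [7]. Here it is attained adaptively and in polynomial time.

## Appendix A. Proof of Theorem 3.1

Steps 1–3 analyze one anchored rule, Step 4 proves part (a), and Step 5 proves part (b). In Appendices A and B we write $n$ for $\bar n$, which changes only constants.

Let $a$ be the largest grid point not exceeding $\alpha$. For large $n$ we have $\lceil a\rceil=\lceil\alpha\rceil$, $a\ge\alpha/2$ and $\alpha-a\le1/\log n$. For this $a$ and for points with $q(x)>0$, put
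$$D(x)=\sup_m|\hat\eta_m(x)-\eta_m(x)|,\qquad r(x)=(nq(x))^{-\frac1{2\alpha+d}},\qquad\epsilon(x)=r(x)^\alpha.$$
Then $nq(x)r(x)^d=\epsilon(x)^{-2}$. Since $q$ is bounded, $r(x)^a\lesssim\epsilon(x)$.

Let $N(S)$ be the number of points of $S^1$ in a set $S$. Call $S$ *atypical* if $N(S)\notin[n\mu(S)/2,\,2n\mu(S)]$.

### A.1. Step 1: pointwise guarantees

**Lemma A.1.** *Let $r(x)\le r_0$. There is a deterministic family $\mathcal S(x)$ of at most $C$ subsets of $B(x,r(x))$, each with $n\mu(S)\ge c\,\epsilon(x)^{-2}$, such that $U(x)\le Cr(x)^a$ whenever none of them is atypical.*

*Proof.* Write $r=r(x)$ and $b=d+2\ell$.

*Choice of a ball.* We use a doubling argument familiar from analysis (compare [11]). Start with $(z,\tau)=(x,r/2)$. While some $y\in B(z,\tau)$ has $q(y)>2^bq(z)$, replace $(z,\tau)$ by $(y,\tau/2)$. This process stops because $q$ is bounded. At the end,
$$B(z,\tau)\subset B(x,r),\qquad q\le2^bq(z)\ \text{ on }B(z,\tau),\qquad q(z)\tau^b\ge q(x)(r/2)^b.$$
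Consequently,
$$\nu:=nq(z)\tau^d\ge2^{-b}\epsilon(x)^{-2}(r/\tau)^{2\ell}.\tag{A.1}$$
Put $B_0=B(z,\tau/3)$ and $\varkappa_0=3^{-d}\varkappa$. By (A3) and the bound on $q$,
$$\varkappa_0\nu\le n\mu(B_0)\le n\mu(B(z,\tau))\le C\nu.$$

*Choice of the family.* Call a polynomial of degree at most $\ell$ *normalized* if its coefficient vector in the variable $(y-z)/\tau$ has Euclidean norm one. These vectors form a compact set, and the zero set of a nonzero polynomial is Lebesgue null. Hence the relative volume of $\{|P|\le t\}$ in $B_0$ tends to zero as $t\to0$, uniformly over normalized $P$. Using $q\le2^bq(z)$, fix a constant $t>0$ such that
$$n\mu\big(B_0\cap\{|P|\le t\}\big)\le\varkappa_0\nu/4\quad\text{for all normalized }P.$$

Partition $B_0$ into $T\le C$ pieces on each of which every normalized polynomial oscillates by at most $t/2$. Call a piece $S$ *heavy* if $n\mu(S)\ge\varkappa_0\nu/(4T)$. Let $\mathcal S(x)$ consist of the heavy pieces and $B(z,\tau)$. The required lower bound on their masses follows from (A.1).

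*Bound on $U$.* Suppose no member of $\mathcal S(x)$ is atypical. For normalized $P$, the heavy pieces that meet $\{|P|>t\}$ have total $n\mu$-mass at least $\varkappa_0\nu/2$, and $|P|>t/2$ on them. Therefore
$$\sum_{X_i\in B_0}P(X_i)^2\ge t^2\varkappa_0\nu/16.$$

In particular, some $X_j$ lies in $B_0$. Take $k=N(B(X_j,2\tau/3))$. Since $B_0\subset B(X_j,2\tau/3)\subset B(z,\tau)$, the matrix $\Gamma$ is invertible, $k\le C\nu$ and $h\le\tau$.

Normalized polynomials satisfy $|P(x)|\le C(r/\tau)^\ell$. Thus (2.1) and (A.1) give
$$\sigma\lesssim(r/\tau)^\ell\nu^{-1/2}\lesssim\epsilon(x)\le r^a,\qquad \sqrt k\,\sigma h^a\lesssim(r/\tau)^\ell\tau^a\le r^a,$$
where the last inequality uses $a\ge\ell$. Also $\|x-X_j\|\le r$, so (2.2) is at most $Cr^a$ for this pair. ∎

**Lemma A.2.** *There are constants $A\ge1$ and $c_0,c_1\in(0,1)$ with the following property. Let $0<v\le1$, and let finitely many points $x_i$ satisfy $\epsilon(x_i)\le c_0v$. If the balls $B(x_i,Ar(x_i))$ are pairwise disjoint, then*
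$$\mathbb P\big(D(x_i)>v\text{ for all }i\big)\le\prod_i\exp\big(-c_1v^2/\epsilon(x_i)^2\big).$$

*Proof.* For small $c_0$, Lemma A.1 applies at each $x_i$. Suppose that $\mathcal S(x)$ contains no atypical set, where $x=x_i$.

The selected pair has $\|x-X_j\|^a\le U(x)$ and $h^a\le U(x)$. Since $U(x)\le Cr(x)^a$ and $a\geq\alpha/2$, its weights are supported in $B(x,Ar(x))$ for a constant $A$. Also $U(x)\le C\epsilon(x)\le1$ for small $c_0$. The weights reproduce $T_{m,X_j}$, so for every $m$
$$\Big|\sum_lw_l\eta_m(X_l)-\eta_m(x)\Big|\le L\big(\sqrt k\,\sigma h^\alpha+\|x-X_j\|^\alpha\big)\le LU(x).$$
For small $c_0$ this is at most $v/2$, and $\sigma\le U(x)\le v/4$. By Lemma B.2, given the features, $D(x)>v$ has probability at most $\exp(-cv^2/\epsilon(x)^2)$.

At distinct such points these events involve disjoint sets of labels, so they are conditionally independent. Now sum over the possible sets of indices $i$ for which $\mathcal S(x_i)$ contains an atypical set. Apply Lemma B.1 to each choice of one set from each of those families. The probability in the lemma is then at most
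$$\prod_i\Big(Ce^{-c/\epsilon(x_i)^2}+e^{-cv^2/\epsilon(x_i)^2}\Big).$$
Since $v\le1$ and $v/\epsilon(x_i)\ge1/c_0$, decreasing $c_0$ absorbs the prefactors. ∎

### A.2. Step 2: the mass of the set of large errors

**Lemma A.3.** *For every measurable set $E$, $0<v\le1$ and $\gamma>0$, with probability at least $1-e^{-\gamma}$,*
$$\mu\{x\in E:D(x)>v\}\le C\int_Ee^{-cv^2/\epsilon^2}d\mu+\frac{C\gamma}{nv^2}.$$

The proof combines a Vitali selection with an expansion over disjoint events, in the spirit of [5].

*Proof.* The part of $E$ where $\epsilon>c_0v$ is absorbed by the integral. So assume $\epsilon\le c_0v$ on $E$.

Partition $E$ into *cells*
$$G=\{x\in E\cap Q:2^{-j-1}<r(x)\le2^{-j}\},$$
where $Q$ is a dyadic cube of side $2^{-j}$. We call $j=j(G)\ge0$ the level of $G$, and we discard null cells. Since $q=r^{-2\alpha-d}/n$, we have $\mu(G)\le C4^{\alpha j}/n$. Put $\kappa_G=c_1v^24^{\alpha j}$. For $x\in G$,
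$$c\le4^{-\alpha}c_1v^2/\epsilon(x)^2\le\kappa_G\le c_1v^2/\epsilon(x)^2.$$

By Markov's inequality, it suffices to prove, for $\lambda=c'nv^2$ with a small constant $c'$, that
$$\log\mathbb E\exp\big(\lambda\mu\{x\in E:D(x)>v\}\big)\le C\lambda\sum_G\mu(G)e^{-\kappa_G/2}.\tag{A.2}$$
By monotone convergence we may assume that there are finitely many cells.

The mass in (A.2) is the average of $\Sigma=\sum_G\mu(G)\mathbb 1(D(x_G)>v)$ over points $x_G$ drawn from $\mu(\cdot\mid G)$. By Jensen's inequality, it is enough to bound $\log\mathbb Ee^{\lambda\Sigma}$ for arbitrary fixed points $x_G\in G$.

Let $B_G=B(x_G,Ar(x_G))$. Write $G'\preceq G$ if $j(G')\le j(G)$ and $B_{G'}\cap B_G\ne\emptyset$. In that case $\|x_G-x_{G'}\|\le2A\,2^{-j(G')}$. Counting cubes gives two facts:

- For fixed $G$, each level contains at most $C$ cells $G'\preceq G$.
- For fixed $G'$, level $j(G')+i$ contains at most $C2^{id}$ cells $G\succeq G'$.

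By the first fact,
$$\bar\mu_G:=\sum_{G'\preceq G}\mu(G')\le C4^{\alpha j(G)}/n.$$
Choose $c'$ so that $\lambda\bar\mu_G\le\kappa_G/2$.

Call $G$ *bad* if $D(x_G)>v$. Scan the bad cells in order of decreasing level, and keep a cell if its ball misses all balls kept before. Every bad cell $G'$ satisfies $G'\preceq G$ for some kept cell $G$. Hence
$$e^{\lambda\Sigma}\le\prod_{G\text{ kept}}e^{\lambda\bar\mu_G}\le\sum_{\mathcal J}\prod_{G\in\mathcal J}\big(e^{\lambda\bar\mu_G}-1\big)\mathbb 1(G\text{ is bad}),$$
where $\mathcal J$ runs over all families of cells with pairwise disjoint balls, including the empty family.

Lemma A.2 and the inequality $e^y-1\le ye^y$ give
$$\log\mathbb Ee^{\lambda\Sigma}\le\sum_G\big(e^{\lambda\bar\mu_G}-1\big)e^{-\kappa_G}\le\lambda\sum_G\bar\mu_Ge^{-\kappa_G/2}.$$
By the second fact, the last sum is at most
$$C\sum_{G'}\mu(G')\sum_{i\ge0}2^{id}\exp(-4^{\alpha i}\kappa_{G'}/2).$$
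Since $\kappa_{G'}\ge c$, the inner sum is at most $Ce^{-\kappa_{G'}/2}$. This proves (A.2). ∎

### A.3. Step 3: the excess risk of one anchored rule

We show that, for every $\gamma\ge1$, with probability at least $1-e^{-\gamma}$,
$$\mathcal E(f_a)\lesssim\rho_n+(\gamma/n)^{\frac{1+\beta}{2+\beta}}.\tag{A.3}$$

Let $u=\max\{\psi_n,(\gamma/n)^{1/(2+\beta)}\}$. We may assume $u<1$. Put $v_i=2^iu$ for those $i\ge0$ with $v_i<1$, and $E_i=\{\Delta\le2v_i\}$. Where the regret $\eta_{f^*}-\eta_{f_a}$ is positive, it lies between $\Delta$ and $2D$. Therefore
$$\mathcal E(f_a)\le Bu^{1+\beta}+\sum_i2v_i\,\mu\{x\in E_i:D(x)>v_i/2\}.$$

Apply Lemma A.3 to the $i$-th term with $\gamma+i+1$ in place of $\gamma$. The failure probabilities sum to less than $e^{-\gamma}$. The deviation terms contribute at most
$$C\sum_i\frac{\gamma+i+1}{n2^iu}\lesssim\frac\gamma{nu}\le u^{1+\beta}.$$
It remains to bound $I=\sum_iv_i\int_{E_i}e^{-cv_i^2/\epsilon^2}d\mu$.

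If $p=\infty$, then $\epsilon\lesssim\psi_n$ on $\mathcal X$. By (A2),
$$I\lesssim\sum_iv_i^{1+\beta}e^{-cv_i^2/\psi_n^2}\lesssim\psi_n^{1+\beta}.$$

If $p<\infty$, then (A4) gives $\mu\{\epsilon>t\}\le C_0(nt^{1/s})^{-p}$. Hence
$$\int e^{-cv^2/\epsilon^2}d\mu=\int_0^\infty e^{-y}\mu\big\{\epsilon>v\sqrt{c/y}\big\}\,dy\lesssim n^{-p}v^{-p/s},$$
and $I\lesssim n^{-p}\sum_iv_i^{1-p/s}$. Up to a constant, this is at most $n^{-p}\psi_n^{1-p/s}=\psi_n^{1+\beta}$ if $p>s$, at most $n^{-p}\log n$ if $p=s$, and at most $n^{-p}$ if $p<s$. This proves (A.3).

### A.4. Step 4: validation

Each selection stage has at most $C\log^2n$ candidates, and they are independent of the sample used at that stage. Take $\gamma=\log(C'\delta^{-1}\log^2n)$ with $C'$ large. If $\gamma>n$, the claim is trivial.

Otherwise put $\theta=(\gamma/n)^{(1+\beta)/(2+\beta)}$. All penalties are nonnegative, so $V(\hat f)\le V(\tilde f)+\log^2n$. By Lemma B.3(i) and a union bound, with probability at least $1-\delta$ we have (A.3) together with
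$$\mathcal E(\tilde f)\le3\mathcal E(f_a)+C\theta,\qquad\mathcal E(\hat f)\le3\mathcal E(\tilde f)+C\theta+2n^{-1}\log^2n.$$
As $n^{-1}\log^2n\lesssim\theta$, this proves (3.1) with the additional $\log\log n$, for all parameters.

If $\alpha\beta<d_p$, then $\beta/p+1/s>2+\beta$. Hence $\rho_n\geq\psi_n^{1+\beta}$ exceeds $n^{-(1+\beta)/(2+\beta)}$ by a positive power of $n$, which absorbs the $\log\log n$ term. Integrating (3.1) over $\delta$ gives the bound in expectation. Part (a) is proved.

### A.5. Step 5: the critical and supercritical cases

By part (a), it remains to treat $\alpha\le1$ and $\alpha\beta\ge d_p$. In this case $p>1$ and $\beta>0$.

Let $D_k(x)$ be the largest error, over all classes, of the label frequencies among the $k$ nearest neighbors of $x$. Then $|\hat\Delta_k-\Delta|\le2D_k$. Where $g_k\ne f^*$, each of $\Delta$, $\hat\Delta_k$ and the regret of $g_k$ is at most $2D_k$.

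Let $x\in\mathcal X$ and $k\le cn$. By Proposition 1.1, a ball of radius $C(k/n)^{1/d_p}$ about $x$ has mass at least $2k/n$. Lemmas B.1 and B.2 therefore give
$$\mathbb P\Big(D_k(x)>C(k/n)^{\alpha/d_p}+(1+t)/\sqrt k\Big)\le2e^{-k/4}+e^{-t^2},\qquad t>0.\tag{A.4}$$

For a candidate $g$ of the last stage, put
$$Z(g)=n\mathcal E(g)/2-W(g)+V(f^*).$$
Let $\zeta(g_k)=\sqrt k$ and $\zeta(\tilde f)=\log^2n$. Let $\bar\pi(g_k)=\int\pi_k\,d\mu$ and $\bar\pi(\tilde f)=0$. Write $\mathbb E_3$ for expectation over $S^3$. By Lemma B.3(ii), for $0<\lambda\le1/4$,
$$\log\mathbb E_3e^{\lambda Z(g)}\le-\lambda\zeta(g)+n\lambda\big(2\lambda\,\mathsf m(g)-\mathcal E(g)/2-\bar\pi(g)/2\big).\tag{A.5}$$
We shall also use $Z_+\le e^{\lambda Z}/\lambda$.

**The case $\alpha\beta=d_p$.** Here $\psi:=\psi_n$ satisfies $n\psi^{2+\beta}=1$. Put $k_*=\psi^{-2}$. For $k\le2k_*$ we have $(k/n)^{1/\beta}\lesssim k^{-1/2}$. Since $D_k\le1$, (A.4) yields
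$$\mathbb P\big(\sqrt kD_k(x)\geq t\big)\le Ce^{-ct^2},\qquad t\ge0,\quad k\le2k_*.\tag{A.6}$$

Take a power of two $k_0\in[k_*,2k_*]$. By the choice of $\hat f$,
$$n\mathcal E(\hat f)/2\le W(g_{k_0})-V(f^*)+\sum_gZ(g)_+.\tag{A.7}$$
We show that the right side has expectation $O(1/\psi)$.

Both $\pi_k$ and the regret of $g_k$ are at most $k^{-1/2}\exp(4\sqrt kD_k-\sqrt k\Delta)$. By (A.6) and (A2),
$$\mathbb E\big[W(g_{k_0})-V(f^*)\big]\lesssim\sqrt{k_0}+nk_0^{-(1+\beta)/2}\lesssim1/\psi.$$

For $\tilde f$, and for $g_k$ with $k>k_*$, use (1.1) with $t=\psi$ and (A.5) with $\lambda=\psi/4$. This gives $\mathbb EZ(g)_+\le C\psi^{-1}e^{-\psi\zeta(g)/4}$. Since $k$ is dyadic, these terms sum to $O(1/\psi)$.

For $k\le k_*$ we use the penalty $\pi_k$. Put $\omega=k_*/k$, $T=(\log\omega)/8$ and
$$\mathsf m'=\mu\{\Delta\le2D_k,\ \sqrt kD_k>T\}.$$
Where $g_k\ne f^*$ and $\sqrt kD_k\le T$, we have $\sqrt k\,\pi_k\ge e^{-2T}=\omega^{-1/4}$. Hence
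$$\mathsf m(g_k)\le\omega^{1/4}\sqrt k\,\bar\pi(g_k)+\mathsf m'.$$
By (A.6) and (A2),
$$n\,\mathbb E\mathsf m'\lesssim ne^{-cT^2}\int e^{-ck\Delta^2}d\mu\lesssim\psi^{-2}\omega^{\beta/2}e^{-cT^2}\lesssim\psi^{-2}\omega^{-1/2}.$$

Choose $1/\lambda=\max\{4\omega^{1/4}\sqrt k,\ \sqrt{n\mathsf m'}\}$, which depends only on $S^1$. The right side of (A.5) is then at most $2n\lambda^2\mathsf m'\le2$. Thus
$$\mathbb EZ(g_k)_+\le e^2\,\mathbb E\lambda^{-1}\lesssim\omega^{-1/4}/\psi.$$
These terms also sum to $O(1/\psi)$. By (A.7), $\mathbb E\,\mathcal E(\hat f)\lesssim1/(n\psi)=\rho_n$.

**The case $\alpha\beta>d_p$.** Suppose $x\in\mathcal X$ and $\Delta(x)<t\le r_0^\alpha$. By (A1), $\Delta\le(1+2L)t$ on $\mathcal X\cap B(x,t^{1/\alpha})$. Proposition 1.1 and (A2) give $ct^{d_p/\alpha}\le Ct^\beta$, so $t$ is bounded below. Hence $\Delta\ge\Delta_0$ on $\mathcal X$ for a constant $\Delta_0>0$.

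By (A.4), $\mathbb P(D_k(x)>\Delta_0/4)\le Ce^{-ck}$ for $\log^2n\le k\le\log^4n$. The expected excess risks of these candidates therefore sum to at most $Ce^{-c\log^2n}$.

Take a power of two $k_1\in[\log^3n,2\log^3n]$. Outside an event of probability $Cne^{-c\log^3n}$, we have $D_{k_1}\le\Delta_0/4$ at every point of $S^3$. Then $V(g_{k_1})=V(f^*)$, and $\hat\Delta_{k_1}\ge\Delta_0/2$ at these points. For large $n$ it follows that
$$W(g_{k_1})\le V(f^*)+\tfrac12\log^2n.$$

When this holds, a candidate $g$ can be selected only if $Z(g)\ge-\frac12\log^2n$. Every candidate not treated above has $\zeta(g)\ge\log^2n$. Since $\mathsf m(g)\le\mathcal E(g)/\Delta_0$, (A.5) with $\lambda=\Delta_0/4$ gives
$$\mathbb P\big(Z(g)\ge-\tfrac12\log^2n\big)\le e^{-\Delta_0\log^2n/8}.$$
A union bound over the $O(\log n)$ candidates completes the proof of Theorem 3.1. ∎

## Appendix B. Auxiliary results

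**Lemma B.1.** *Finitely many fixed disjoint sets $S_i$ are all atypical with probability at most $\prod_i2e^{-n\mu(S_i)/8}$.*

*Proof.* For real numbers $t_i$,
$$\mathbb Ee^{\sum_it_iN(S_i)}=\Big(1+\sum_i\mu(S_i)(e^{t_i}-1)\Big)^n\le\exp\Big(\sum_in\mu(S_i)(e^{t_i}-1)\Big).$$
Fix the direction of each deviation. Apply Markov's inequality with $t_i=\log2$ for an upper deviation and $t_i=-\log2$ for a lower one. The resulting constants $2\log2-1$ and $(1-\log2)/2$ both exceed $1/8$. Sum over the directions. ∎

**Lemma B.2.** *Let the weights $w_i$ depend only on the features, and let $\sigma^2=\sum_iw_i^2$. Given the features, for every $t>0$, with probability at least $1-e^{-t^2}$,*
$$\sup_m\Big|\sum_iw_i\big(\mathbb 1(Y_i=m)-\eta_m(X_i)\big)\Big|\le(1+t)\sigma.$$

*Proof.* Bound the supremum by the $\ell_2$-norm $F$ of the same vector. Conditionally on the features,
$$\mathbb EF^2=\sum_iw_i^2\sum_m\eta_m(X_i)\big(1-\eta_m(X_i)\big)\le\sigma^2.$$
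Changing $Y_i$ changes $F$ by at most $c_i=\sqrt2|w_i|$. McDiarmid's inequality, $\mathbb P(F-\mathbb EF>y)\le\exp(-2y^2/\sum_ic_i^2)$, gives the claim. ∎

**Lemma B.3.** *Let $g$ be a fixed classifier, and let $V$ count errors on a sample of size $n$.*

*(i) For $0<\gamma\le n$, with probability at least $1-2e^{-\gamma}$,*
$$|V(g)-V(f^*)-n\mathcal E(g)|\le n\mathcal E(g)/2+Cn(\gamma/n)^{\frac{1+\beta}{2+\beta}}.$$

*(ii) Let $\pi:\mathcal X\to[0,1]$ have mean $\bar\pi$, and put $Z=n\mathcal E(g)/2-V(g)+V(f^*)-\sum_i\pi(X_i)$. For $0<\lambda\le1/4$,*
$$\log\mathbb Ee^{\lambda Z}\le n\lambda\big(2\lambda\,\mathsf m(g)-\mathcal E(g)/2-\bar\pi/2\big).$$

*Proof.* The variable $\xi=\mathbb 1(g(X)\ne Y)-\mathbb 1(f^*(X)\ne Y)$ has mean $\mathcal E(g)$ and second moment at most $\mathsf m(g)$. We use $e^y\le1+y+y^2$ for $y\le1$.

For (i), take $u=(\gamma/n)^{1/(2+\beta)}$ and $\lambda=u/2$. By (1.1),
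$$\log\mathbb Ee^{\pm\lambda(V(g)-V(f^*)-n\mathcal E(g))}\le n\lambda^2\mathsf m(g)\le\lambda n\mathcal E(g)/2+B\gamma/4.$$
Markov's inequality gives the claim.

For (ii), take $y=-\lambda(\xi+\pi(X))$. Then use $\mathbb E(\xi+\pi(X))^2\le2\mathsf m(g)+2\bar\pi$ and $2\lambda\le1/2$. ∎

## Appendix C. Additional proofs

### C.1. Proof of Theorem 3.2

We use the hypercube method, as in [2, 6, 16], with a design that satisfies (A3) at all radii up to $r_0=1$. Only two labels are needed. We take $\eta_1=(1+F)/2$ and $\eta_2=(1-F)/2$, so that $\Delta=|F|$.

**Blocks.** Let $u\in(0,1]$, $h=u^{1/\alpha}$ and $R\ge h$. A *block* of level $u$ and radius $R$ is the union of the balls $B(y,h)$ over $y\in4h\mathbb Z^d\cap B(0,R)$. Its volume is of order $R^d$.

If $x$ lies in the block and $r\le20R$, then the block meets $B(x,r)$ in volume at least $cr^d$. For $r\le Ch$, the ball $B(y,h)$ containing $x$ suffices. For larger $r$, the set $B(y,r/2)\cap B(0,R)$ contains a ball of radius $r/20$. It therefore contains at least $c(r/h)^d$ lattice points, and their balls lie in $B(x,r)$.

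We use two models, specified by an unnormalized density $q_u$ on the block of level $u$.

- *Model I$(u)$* has one block, with $q_u=u^{\beta/p}$ and $R=u^{\beta(1-1/p)/d}$. The condition $\alpha\beta\le d_p$ ensures $R\ge h$. The block has mass of order $u^\beta$.
- *Model II*, used for $p\le s$, has one block for each $u=2^{-i}\in[\psi_n,1]$. Here $q_u=1/(nu^{1/s})\le\psi_n^{\beta/p}$ and $R=q_u^{(p-1)/d}\ge1$. The blocks have total mass $O(\psi_n^\beta)$.

For $p<\infty$, each block has mass of order $q_u^p$ in both models.

**Completing the distribution.** Fix a smooth function $0\le\phi\le1$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,3/2)$.

If $p\le1$, add the unit ball with density $1$ and put $F_0=\phi$. Translate the blocks far from this ball and from each other.

If $p>1$, there is one block and $R\le1$. Add the shell $\{8R\le\|x\|\le16\}$ with density $\|x\|^{d_p-d}$, and put
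$$F_0(x)=\|x\|^\alpha\big(1-\phi(x/(4R))\big)\phi(x/16).$$
Thus $F_0=\|x\|^\alpha$ on the shell and $F_0=0$ on the block.

The total mass is of order one in both cases, and we normalize it. For signs $\varsigma_y=\pm1$ indexed by the balls of all blocks, let
$$F(x)=bF_0(x)+b\sum_y\varsigma_y\,u\,\phi\big((x-y)/h\big).$$
Here $u$ and $h$ belong to the block of $y$, and $b>0$ is a small constant.

**Checking the assumptions.**

(A1): Let $\ell=\lceil\alpha\rceil-1$. The bumps have disjoint supports. By scaling, their derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with a common constant. The smooth function $\|x\|^\alpha(1-\phi(x/4))$ has derivatives of order $i$ bounded by $C_i(1+\|x\|)^{\alpha-i}$. Rescaling by $R$ and multiplying by the fixed cutoff shows that $F_0$ has the same Hölder property, uniformly in $R\le1$. For small $b$, Taylor's formula gives (A1), and $|F|\le1/2$.

(A2): On a block of level $u$ we have $\Delta=bu$, so the mass bounds above suffice there. On the added unit ball, $\Delta=b$. On the shell, $\{\Delta\le t\}$ has mass $O(t^{d_p/\alpha})$, which is $O(t^\beta)$ for $t\le1$.

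(A3): At a point of the unit ball or the shell, $B(x,r)$ contains a ball of radius $cr$ on which $q\ge cq(x)$. At a point of a block, radii $r\le20R$ were treated above. The case $20R<r\le1$ arises only for $p>1$. Then $B(x,r)$ contains $\{r/2\le\|y\|\le3r/4\}$. This set lies in the shell, where the unnormalized density is at least $R^{d_p-d}=q_u$.

(A4): For $p<\infty$, the blocks with $q_u\le t$ have total mass $O(t^p)$ by geometric summation. The part of the shell with density at most $t$ has mass $O(t^{d_p/(d_p-d)})=O(t^p)$, and the unit ball has density of order one. For $p=\infty$, the density is constant on its support.

All these constants are uniform in $u$, $n$ and the signs.

**Testing.** Put
$$H=\int_{\rm blocks}\Delta\,d\mu,\qquad\mathcal E'=\int_{\rm blocks}\Delta\,\mathbb 1(\check f\ne f^*)\,d\mu\le\min\{H,\mathcal E(\check f)\}.$$
Reversing the sign of $F$ on a set $S$ where $|F|=bu$ gives two sample laws with Kullback–Leibler divergence $\mathrm{KL}\le4n\mu(S)b^2u^2$.

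We use two standard inequalities [15, Chapter 2]. For any two laws $P,Q$ and any event $\Omega$,
$$P(\Omega)+Q(\Omega^c)\ge\max\Big\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\Big\}.\tag{C.1}$$

*The term $\rho_n$.* Use Model I$(\psi_n)$ if $p>s$, and Model II otherwise. In the first case $H\asymp\psi_n^{1+\beta}$. In the second, $H\asymp n^{-p}\sum_uu^{1-p/s}$. Thus $H\asymp\rho_n$ in both.

Every ball satisfies $nq_uh^du^2=1$. Changing one sign therefore gives $\mathrm{KL}\le Cb^2\le1/2$ for small $b$. Draw the signs uniformly at random. By (C.1), $\check f(x)\ne f^*(x)$ with probability at least $1/4$ at each point $x$ of the blocks. Hence $\mathbb E\mathcal E'\ge H/4$. Since $\mathcal E'\le H$, some choice of signs has
$$\mathbb P(\mathcal E'\ge H/8)\ge1/7>\delta.$$

*The deviation term.* Put $\gamma=\log(1/\delta)\le n$ and use Model I$(u)$ with $u=(\gamma/n)^{1/(2+\beta)}$. Then $H\asymp(\gamma/n)^{(1+\beta)/(2+\beta)}$.

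Compare the law with all signs positive and the law with all signs negative. For every classifier, the two values of $\mathcal E'$ sum to at least $H$. For small $b$, the divergence is at most $Cb^2nu^{2+\beta}\le\gamma/4$. By (C.1) and $\delta\le1/8$, one of the two laws has
$$\mathbb P(\mathcal E'\ge H/2)\ge\delta^{1/4}/4>\delta.$$

Choosing the construction that corresponds to the larger of the two terms proves the theorem. ∎
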